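# Fundamental Limits of Low-Rank Signal Detection from Separately Quantized Snapshots

Claude

*Autonomous unpublished manuscript*

***Abstract*—A low-rank signal in an $n\times N$ matrix of real white Gaussian noise becomes detectable at the signal-to-noise ratio $c_1^{1/4}$, where $c_1=\lim n/N$. We determine how this threshold moves when each column is compressed to $R$ bits per entry by arbitrary, possibly nonlinear, encoders that do not communicate. With shared randomness the threshold is exactly $(c_1/\kappa(R))^{1/4}$, where $\kappa$ is the concave envelope of $(1-4^{-R})^2$. Above it, a random unitary projection, a vector quantizer and the largest singular value detect the signal. Below it, no encoders and no detector have vanishing error. If the encoders share no randomness with one another, the threshold against worst-case signals is exactly $(c_1/(1-4^{-R})^2)^{1/4}$, which is strictly larger for $R$ below about $0.906$.**

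## I. Introduction

Consider $N$ snapshots from $n$ sensors, arranged as the columns of

$$\widetilde X=S+X,\qquad S=\sum_{i}\theta_iu_iv_i^T. \tag{1}$$

Here the $u_i$ are orthonormal, the $v_i$ are orthonormal, and $X$ has independent $\mathcal N(0,1/N)$ entries. We call $\|S\|=\max_i\theta_i$ the signal-to-noise ratio (SNR). When $n/N\to c_1$, the largest singular value of $\widetilde X$ reveals the signal if the SNR exceeds $c_1^{1/4}$ [2], [3]. Below that value no test succeeds against a generic rank-one signal [4]–[6].

Asendorf and Nadakuditi [1] asked what compression does to this threshold. For a random $n\times m$ matrix $Q$ with orthonormal columns and $m/n\to c_2$, they found that the largest singular value of $Q^T\widetilde X$ detects above $(c_1/c_2)^{1/4}$. They also observed that a Gaussian projection does worse. Both projections compress each snapshot separately. This leads to a broader question: among all ways of compressing snapshots separately, which is best for detection, and what threshold does it reach?

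Once nonlinear maps are allowed, the budget must be counted in bits, since one real number can store a whole snapshot. Some restriction on what an encoder sees is also necessary, since an encoder with access to all of $\widetilde X$ could run the test and output one bit.

Earlier work treats either particular schemes or orders of magnitude. Yang, Liu, Dobriban and Woodruff [7] computed spectral thresholds for many linear sketches. Li and Woodruff [8] bounded the number of general linear measurements needed, tightly up to a constant factor. Entrywise channels and quantizers are analyzed in [9], [10], and Kipnis and Reeves [11] showed that random spherical codes act like Gaussian noise. For arbitrary encoders, there are lower bounds on detecting correlations [12], testing a Gaussian mean [13], [14] and estimating a covariance [15]. These hold up to constant or logarithmic factors, which is too coarse to locate a phase transition. The value of shared randomness for mean testing appears in [13], [14].

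In this paper we find the exact threshold over all non-interacting snapshot encoders and all detectors, at every rate, with and without shared randomness. The unitary projection of [1], followed by a suitable quantizer, turns out to be optimal among all nonlinear schemes of this kind.

The function $\kappa$ in our answer was found by Ordentlich and Polyanskiy [16] in a different problem. They proved that $1-\kappa(R)$ is the least normalized mean squared error for multiplying two quantized Gaussian matrices, and that dimension reduction attains it below $0.906$ bits. We use their convexity argument. A mean squared error bound does not limit detection, however. A rank-one signal carries a fraction $O(1/n)$ of the energy of $\widetilde X$, so an encoder might reproduce the matrix badly and still preserve the signal. Most of our work goes into excluding this.

Section II states the results and Section III compares the resulting thresholds. Section IV concludes. The proofs are in the Appendix.

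## II. Main Results

**Assumption II.1.** *The noise $X$ has independent real $\mathcal N(0,1/N)$ entries, and $n,N\to\infty$ with $n/N\to c_1\in(0,\infty)$. The numbers $R,\theta>0$ are fixed.*

Let $x_j$ be column $j$ of $\sqrt N\widetilde X$, and let $\mathbb P_0$ denote the noise-only law $S=0$.

**Definition II.1.** *A scheme has a random seed $\omega$, independent of the data. Encoder $j$ produces a message $M_j$ from $x_j$, $\omega$ and independent local randomness. The detector sees $(\omega,M_1,\dots,M_N)$. The scheme*

- *has **rate** $R$ if every $M_j$ consists of $\lfloor Rn\rfloor$ bits;*
- *has **average rate** $R$ if $\sum_jI(x_j;M_j)\le RnN$ bits under $\mathbb P_0$, conditionally on each value of $\omega$;*
- *is **independently seeded** if $\omega=(\omega_1,\dots,\omega_N)$ has independent components and encoder $j$ uses only $\omega_j$.*

Rate $R$ implies average rate $R$. The latter also permits unequal budgets and variable-length codes. Deterministic schemes are independently seeded.

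**Definition II.2.** *A sequence of schemes **detects at SNR** $\theta$ if*
$$\mathbb P_0(\text{alarm})+\sup_{\|S\|\ge\theta}\mathbb P_S(\text{no alarm})\to0 .$$

**Definition II.3.** *In the **random signal model** $\mathbb P_1$, we have $x_j=\theta\xi_ju+z_j$ with independent $z_j\sim\mathcal N(0,I_n)$ and $u$ uniform on the unit sphere. The amplitudes $\xi_j$ are i.i.d. from a fixed symmetric law with variance one and $\mathbb Ee^{t\xi}\le e^{t^2/2}$ for all $t$.*

Gaussian amplitudes give the spiked covariance model. Random signs give a rank-one $S$ with $\|S\|=\theta$ exactly.

Let $\kappa_0(R)=(1-4^{-R})^2$, and let $R_*\approx0.906$ be the positive root of $4^{R}=1+4R\ln2$. This root maximizes $\kappa_0(R)/R$. The least concave majorant of $\kappa_0$ is

$$\kappa(R)=\begin{cases}R\,\kappa_0(R_*)/R_* & R\le R_*,\\ \kappa_0(R)& R\ge R_*.\end{cases} \tag{2}$$

**Theorem II.1.** *Under Assumption II.1:*

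*(a) If $\theta^4\kappa(R)>c_1$, a scheme of rate $R$ detects at SNR $\theta$. It applies one random unitary projection with $c_2=\min(1,R/R_*)$, quantizes blocks of fixed length, and thresholds the largest singular value of the decoded matrix. Under $\mathbb P_1$ it also yields a unit vector $\hat u$ with $\liminf\mathbb E\langle\hat u,u\rangle^2>0$.*

*(b) Let $\theta^4\kappa(R)<c_1$, and take any schemes of average rate $R$. For events $E_n$ determined by the seed and messages, $\mathbb P_0(E_n)\to0$ implies $\mathbb P_1(E_n)\to0$. In particular, no such scheme detects at SNR $\theta$. Moreover, every unit-vector estimator satisfies $\mathbb E\langle\hat u,u\rangle^2\to0$ under $\mathbb P_1$.*

Thus $\kappa(R)$ takes the place of the compression ratio $c_2$ in the formula of [1]. For $R<R_*$ the scheme in (a) uses the same random projection for every snapshot. The next theorem shows that some such coordination is necessary.

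**Theorem II.2.** *Under Assumption II.1:*

*(a) If $\theta^4\kappa_0(R)>c_1$, an independently seeded scheme of rate $R$ detects at SNR $\theta$.*

*(b) If $\theta^4\kappa_0(R)<c_1$, no independently seeded scheme of rate $R$ does so, even against rank-one signals only.*

The hard signals in Theorem II.2(b) depend on the design of the scheme, but not on the values of its seeds. Solving both threshold equations for $R$ gives the cost of detection.

**Corollary II.1.** *Let $\theta^4>c_1$ and $R_0=-\frac12\log_2(1-\sqrt{c_1}/\theta^2)$. Among independently seeded schemes, the infimum of the rates that detect at SNR $\theta$ is $R_0$. Among all schemes it is $R_0$ if $R_0\ge R_*$, and otherwise it is*
$$\frac{R_*}{\kappa_0(R_*)}\,\frac{c_1}{\theta^4}\approx1.771\,\frac{c_1}{\theta^4}.$$

Transposing and rescaling (1) replaces $(\theta,c_1)$ by $(\theta/\sqrt{c_1},1/c_1)$ and leaves $\theta^4/c_1$ unchanged. This gives the following.

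**Corollary II.2.** *Both detection thresholds are the same if each sensor encodes its own row at $R$ bits per entry.*

The converses rest on a structural fact. We give the detector a bounded number of extra bits about each snapshot, which we call a label. Given the label, and for most signal directions, the likelihood ratios of any encoder correlate almost exactly like those of the linear Gaussian channel $x\mapsto J^{1/2}x+(I-J)^{1/2}z$, for some matrix $0\preceq J\preceq I$ (Lemmas A.1 and A.2). The rate bounds $-\log\det(I-J)$, and the matrices $J$ limit detection (Proposition A.1).

## III. Comparison of Compression Schemes

The table evaluates the two theorems. The loss is $10\log_{10}(\theta_{\rm crit}^2/\sqrt{c_1})$, the extra signal power needed relative to uncompressed data.

| $R$ | $c_2$ in Theorem II.1 | Loss, shared seed | Loss, independent seeds |
|---|---|---|---|
| 0.01 | 0.011 | 11.24 dB | 18.61 dB |
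| 0.1 | 0.110 | 6.24 dB | 8.88 dB |
| 0.5 | 0.552 | 2.75 dB | 3.01 dB |
| 1 | 1 | 1.25 dB | 1.25 dB |
| 2 | 1 | 0.28 dB | 0.28 dB |

As the budget shrinks, it is optimal to lower the precision until it reaches $R_*$ bits per coordinate. From then on it is optimal to hold the precision fixed and lower the dimension. As $R\to0$, the critical SNR grows like $R^{-1/4}$ with a shared seed and like $R^{-1/2}$ without one.

Drawing a fresh projection for each snapshot is useful in covariance estimation [17]. Such a scheme is independently seeded, so for $R<R_*$ it is strictly suboptimal for detection with any independently seeded quantizer of rate $R$.

## IV. Conclusion

We determined the exact trade-off between bit rate and detectable SNR for separately encoded snapshots in real white Gaussian noise. Random unitary projection, vector quantization and the largest singular value attain it. We do not treat the critical point itself, encoders that see several snapshots, or encoders that interact.

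## Appendix: Proofs

We write $\|\cdot\|$ for the operator norm or the $L^2$ norm, $\|\cdot\|_F$ for the Frobenius norm, and $\gamma=\mathcal N(0,I_n)$.

### A. Proofs of Theorems II.1(a) and II.2(a)

For Theorem II.1 let $c_2=\min(1,R/R_*)$ and $m=\lfloor c_2n\rfloor$, and let $Q$ be a uniformly random $n\times m$ matrix with orthonormal columns. For Theorem II.2 let $c_2=1$ and $Q=I$. In both cases the hypothesis reads $\theta^4c_2\kappa_0(R/c_2)>c_1$. Choose $r<R/c_2$ so that $\rho=1-4^{-r}$ satisfies $\theta^4\rho^2c_2>c_1$.

*Quantizer.* Split $Q^Tx_j$ into blocks $y\in\mathbb R^d$, padding the last block with independent Gaussians. Let $\varrho_y$ be the density of $\mathcal N(\sqrt\rho\,y,(1-\rho)I_d)$ relative to $\mathcal N(0,I_d)$. For each block the seed holds a fresh codebook, made of i.i.d. vectors $w_i\sim\mathcal N(0,I_d)$ and the arrival times $\pi_i$ of a unit-rate Poisson process. The encoder selects $i^*=\arg\min_i\pi_i/\varrho_y(w_i)$.

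Li and El Gamal [18, Sec. II] show that $w_{i^*}$ has exactly the law $\mathcal N(\sqrt\rho\,y,(1-\rho)I_d)$ for every $y$. They also show that $\mathbb E\log_2i^*\le I(y;w_{i^*})+2=dr+2$ when $y$ is standard Gaussian. Write $i^*$ in the Elias prefix code, of length at most $\log_2i^*+2\log_2(1+\log_2i^*)+1$. For a large fixed $d$, the expected length under $\mathbb P_0$ is less than $dR/c_2$.

We have
$$i^*\le\Big(\sup_i\frac i{\pi_i}\Big)\,\pi_1\,\frac{\sup\varrho_y}{\varrho_y(w_1)},\qquad \sup\varrho_y=(1-\rho)^{-d/2}e^{|y|^2/2}.$$
Under $\mathbb P_0$ the logarithm of each factor has an exponential upper tail. By Chernoff's bound, a snapshot needs more than $\lfloor Rn\rfloor-1$ bits with probability $e^{-\Omega(n)}$. In that case its encoder sends an overflow flag and the detector raises an alarm.

*Detector.* The selected codewords, divided by $\sqrt N$, form the matrix $\widehat Y=\sqrt\rho\,Q^TS+X'$. Here $X'$ is $m\times N$ with independent $\mathcal N(0,1/N)$ entries. Fix $\vartheta$ with $c_1c_2<\vartheta^4<\theta^4\rho^2c_2^2$.

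By [3], $\|X'\|\to1+\sqrt{c_1c_2}$, while $\|\vartheta uv^T+X'\|$ has a strictly larger limit for unit vectors $u,v$. Let $t$ lie between the two limits. The detector also raises an alarm if $\|\widehat Y\|>t$. The false alarm probability tends to zero.

Uniformly over $\|S\|\ge\theta$, we have $\|\sqrt\rho\,Q^TS\|\ge\vartheta$ with probability tending to one. The function $A\mapsto\mathbb P(\|A+X'\|\le t)$ is log-concave and is unchanged by flipping the signs of terms in the SVD of $A$. If $\|A\|\ge\vartheta$, the convex hull of these flips contains a matrix $\vartheta uv^T$. The miss probability is therefore at most $\mathbb P(\|\vartheta uv^T+X'\|\le t)+o(1)\to0$.

*Estimator.* Under $\mathbb P_1$, $\max_j|\xi_j|=O(\sqrt{\log n})$ with probability tending to one. Given such amplitudes and $u$, each snapshot has a density of $L^2(\gamma)$ norm $n^{O(1)}$. By Cauchy–Schwarz, overflow still has vanishing probability. By [3], the top left singular vector $\hat w$ of $\widehat Y$ has nonvanishing overlap with $Q^Tu$. Take $\hat u=Q\hat w$. ∎

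### B. Labelling a Channel

A *channel* produces a message $M$, possibly at random, from $x\sim\gamma$. A *label* is a finitely valued function $\alpha$ of $(x,M)$. Put $p_a=\mathbb P(\alpha=a)$, and let $x'$ be a conditionally independent copy of $x$ given $(M,\alpha)$. Then $x'\sim\gamma$. Define
$$\hat J_a=\mathbb E[xx'^T\mid\alpha=a],\qquad \mathcal R(J)=-\tfrac1{2n}\log_2\det(I-J).$$
The next proof is an energy increment argument, in the spirit of pinning [19] and weak regularity [20].

**Lemma A.1.** *For every $\epsilon\in(0,1)$ there are $L,n_0$ such that, for $n\ge n_0$, every channel has a label with at most $L$ values and matrices $0\preceq J_a\preceq I$ with these properties.*

1. *$\mathbb E(x^TAx'-\langle J_\alpha,A\rangle)^2\le\epsilon n\|A\|_F^2$ for every matrix $A$.*
2. *$\mathbb E\|\hat J_\alpha-J_\alpha\|_F^2\le\epsilon n$.*
3. *$\mathbb E\mathcal R(J_\alpha)\le I(x;M)/n+\epsilon$. If $M$ consists of a seed independent of $x$ and at most $Rn$ bits, then $\mathcal R(J_a)\le R+\epsilon$ for every $a$.*

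*Proof.* Here $C$ denotes absolute constants and $\delta>0$ is small. Let $V$ be a random vector, $\mathcal G$ a $\sigma$-field, and $e$ a $\mathcal G$-measurable unit vector. Suppose $Z=\langle V-\mathbb E[V|\mathcal G],e\rangle$ satisfies $\mathbb EZ^2>\delta n$ and $\mathbb EZ^4\le Cn^2$. Adjoining the bit $1\{Z>0\}$ to $\mathcal G$ raises the energy $\mathbb E|\mathbb E[V|\mathcal G]|^2$ by at least
$$(\mathbb E|Z|)^2\ge(\mathbb EZ^2)^3/\mathbb EZ^4\ge\delta^3n/C. \tag{3}$$
The label will be the list of all bits that we adjoin.

*First stage.* Take $V=x$, and let $\mathcal G$ be generated by $M$ and the bits so far. Let $e$ be a top eigenvector of $W=\mathrm{Cov}(x|\mathcal G)$. The energy is at most $n$, so after at most $C/\delta^3$ steps $\mathbb E\|W\|\le\delta n$. Since $\mathbb E\|W\|^3\le\mathbb E|x|^6\le Cn^3$, it follows that $\mathbb E\|W\|^2\le C\sqrt\delta\,n^2$.

Put $\mu=\mathbb E[x|\mathcal G]$. The conditional variance of $x^TAx'$ is at most $\|W\|\,\mathbb E[|Ax|^2+|A^Tx|^2\mid\mathcal G]$. Cauchy–Schwarz gives
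$$\mathbb E(x^TAx'-\mu^TA\mu)^2\le C\delta^{1/4}n\|A\|_F^2. \tag{4}$$

*Second stage.* Take $V=\mu\mu^T$ and $\mathcal G=\sigma(\alpha)$. Let $e$ be any fixed matrix $A$ with $\|A\|_F=1$ for which $\mathbb EZ^2>\delta n$. The fourth moment condition holds because $\mathbb E|\mu|^4|A\mu|^4\le Cn^2$. The new bits are functions of $M$ and the earlier bits, so they change neither $\mu$ nor the law of $(x,x')$.

Let $\Gamma_a=\mathbb E[xx^T|\alpha=a]$. Since $\mathrm{Var}(x^TAx)\le2\|A\|_F^2$,
$$0\preceq\hat J_a=\mathbb E[\mu\mu^T|\alpha=a]\preceq\Gamma_a,\qquad\|\Gamma_a-I\|_F^2\le2/p_a. \tag{5}$$
Hence the energy is at most $2n$ plus four times the current number of label values. For large $n$, (3) forces this stage to stop within $C/\delta^3$ steps. Together with (4), this gives property 1 with $\hat J_a$ in place of $J_a$ and $C\delta^{1/4}$ in place of $\epsilon$.

*Normalization.* If $p_a\ge n^{-1/4}$, set $J_a=\Gamma_a^{-1/2}\hat J_a\Gamma_a^{-1/2}$. Then $0\preceq J_a\preceq I$, and (5) gives $\|\hat J_a-J_a\|_F\le Cn^{1/4}$. Otherwise set $J_a=0$ and note that $p_a\|\hat J_a\|_F^2\le2n^{3/4}+4$. Thus $\mathbb E\|\hat J_\alpha-J_\alpha\|_F^2=o(n)$. This proves properties 1 and 2.

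*Rate.* Let $\Delta$ be the relative entropy, in nats, of the law of $x$ given $(M,\alpha)$ with respect to $\gamma$. Gaussians maximize entropy for a given covariance, and $\ln\det$ is concave. So for $p_a\ge n^{-1/4}$,
$$\mathbb E[\Delta|\alpha=a]\ge\tfrac12\big(\operatorname{tr}\Gamma_a-n-\ln\det(\Gamma_a-\hat J_a)\big)\ge-\tfrac12\ln\det(I-J_a).$$
The first claim of property 3 follows from $\mathbb E\Delta/\ln2\le I(x;M)+\log_2L$. For the second, $\Delta\le-\ln\mathbb P(\text{bits},\alpha\mid\text{seed})$. Jensen's inequality then gives $\mathbb E[\Delta|\alpha=a]\le\ln(2^{Rn}/p_a)$. ∎

### C. Labelled Channels Behave Like Gaussian Channels

Fix $B\ge\theta$. Let $D\succeq0$ satisfy $\|D\|\le B$ and $\operatorname{tr}D^2=n\theta^2$, and use coordinates in which $D$ is diagonal. Our signal vector is
$$s=Db/\sqrt n,\qquad b\text{ uniform on }\{\pm1\}^n.$$
Then $|s|=\theta$. For an independent copy $s'$, Khintchine's inequality gives
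$$\|\langle s,s'\rangle\|_{L^p}\le B^2\sqrt{p/n}\qquad(p\ge2). \tag{6}$$

Let $f_w(x)=e^{\langle w,x\rangle-|w|^2/2}$, and expand $f_{ts}=\sum_kt^kh_k(s)/k!$. The polynomial $h_k(s)$ lies in the $k$th Hermite subspace of $L^2(\gamma)$, and $\langle h_k(s),h_k(s')\rangle=k!\langle s,s'\rangle^k$. This subspace has dimension at most $n^k$. We write $\Pi_k$ for the projection onto it.

If $\psi,\psi'$ are i.i.d. random elements of a Hilbert space and $P$ is a contraction of rank at most $r$, then
$$\mathbb E\|P\psi\|^2=\operatorname{tr}\big(P^*P\,\mathbb E[\psi\otimes\psi]\big)\le\big(r\,\mathbb E\langle\psi,\psi'\rangle^2\big)^{1/2}. \tag{7}$$

For a labelled channel and fixed vectors $w,w',s$, define
$$K_a(w,w')=\mathbb E[1_{\{\alpha=a\}}f_w(x)f_{w'}(x')],$$
$$\mathcal C(s)=\mathbb E[(\langle s,x\rangle^2-\theta^2)(x'x'^T-I)]-2\,\mathbb E[J_\alpha ss^TJ_\alpha].$$

**Lemma A.2.** *Fix $B,t_0,\eta>0$. If $\epsilon$ is small enough and $n$ is then large enough, the following holds for every $D$ as above and every channel labelled by Lemma A.1. First, $\mathbb E_s\|\mathcal C(s)\|\le\eta$. Second, there is a set $G$ with $\mathbb P(s\in G)\ge1-\eta$ such that*
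$$\sum_a\big|K_a(ts,t's')-p_a\exp(tt'\,s^TJ_as')\big|\le\eta \tag{8}$$
*for all $s,s'\in G$ and all $|t|,|t'|\le t_0$.*

Note that (8) covers every pair in $G$, including strongly correlated pairs.

*Proof.* Constants $C$ depend only on $B$ and $t_0$.

*Step 1: degree two.* Write $\mathcal C(s)=\sum_{i,j}s_is_j\mathcal C_{ij}$, where the matrix $\mathcal C_{ij}$ has entries
$$\mathcal C_{ij,kl}=\mathbb E[(x_ix_j-\delta_{ij})(x'_kx'_l-\delta_{kl})]-\mathbb E[J_{ik}J_{jl}+J_{il}J_{jk}],\qquad J=J_\alpha.$$
With rows $(i,j)$ and columns $(k,l)$, this array has operator norm at most $4$. Its Frobenius norm is therefore at most $4n$.

Let $F_1$ be the same array with rows $(i,j,k)$ and columns $l$. Applying the preceding operator bound to the $n$ matrices $e_kw^T$, for a unit vector $w$, gives $\|F_1\|\le4\sqrt n$.

Let $F_2$ have rows $(i,k)$ and columns $(j,l)$. Its bilinear form at $(A,A')$ is
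$$\mathbb E[(x^TAx')(x^TA'x')]-\mathbb E\langle J,A\rangle\langle J,A'\rangle-\langle A,A'\rangle-\mathbb E\operatorname{tr}(AJA'J).$$
Property 1 and $\|J\|_F\le\sqrt n$ give $\|F_2\|\le3\sqrt\epsilon\,n+2$. The Schatten 4-norm satisfies $\|F\|_{S_4}^2\le\|F\|\,\|F\|_F$. So for large $n$, both $F_1$ and $F_2$ have Schatten 4-norm at most $C\epsilon^{1/4}n$.

The terms of $\mathcal C(s)$ with $i=j$ have total Frobenius norm at most $4B^2/\sqrt n$. For the other terms, decoupling [21, Thm. 8.11] gives
$$\mathbb E\Big\|\sum_{i\ne j}s_is_j\mathcal C_{ij}\Big\|\le4\,\mathbb E\Big\|\sum_{i,j}s_is'_j\mathcal C_{ij}\Big\|_{S_4}.$$
The noncommutative Khintchine inequality [22] bounds $\mathbb E\|\sum_ib_iA_i\|_{S_4}$ by a constant times the sum of the $S_4$ norms of the block row and block column formed by the $A_i$. Apply it to $s'$ and then to $s$. By symmetry, the four resulting matrices are $F_1$, $F_2$ or their transposes, multiplied by diagonal weights of total norm at most $B^2/n$. Hence $\mathbb E_s\|\mathcal C(s)\|\le C\epsilon^{1/4}$.

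*Step 2: unequal degrees.* Define a self-adjoint contraction $T_a$ on $L^2(\gamma)$ by
$$\langle T_ag,g'\rangle=\mathbb E[1_{\{\alpha=a\}}g(x)g'(x')].$$
For $l<k$, (6) and (7) give $\mathbb E_s\|\Pi_lT_ah_k(s)\|^2\le C_kn^{-1/2}$. Let $G$ consist of all $s$ with
$$\|\mathcal C(s)\|\le\epsilon^{1/8},\qquad\mathbb E|(\hat J_\alpha-J_\alpha)s|^2\le\epsilon^{1/2},\qquad\|\Pi_lT_ah_k(s)\|\le n^{-1/8}.$$
The last condition is imposed for all $a$ and all $l<k\le k_n$, where $k_n\to\infty$ sufficiently slowly. By Step 1, property 2 and Markov's inequality, $\mathbb P(s\notin G)\le C\epsilon^{1/8}+o(1)$.

*Step 3: the limit law.* Fix $\epsilon$. Take any sequence of channels, matrices $D$, points $s,s'\in G$ and numbers $t,t'$, with $n\to\infty$. It suffices to show that the left side of (8) has limit superior at most $C\epsilon^{1/16}$.

Pass to a subsequence along which $t$, $t'$, $p_a$, $r_a=s^TJ_as'$ and the law of $(\alpha,\langle s,x\rangle,\langle s',x'\rangle)$ all converge. The last two coordinates are each $\mathcal N(0,\theta^2)$, so their joint moments and exponential moments converge too. Label values with $p_a\to0$ contribute nothing.

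For any other value $a$, let $(Y,Y')$ have the limiting conditional law, and consider
$$\mathbb E\big[e^{tY-t^2\theta^2/2}\,e^{t'Y'-t'^2\theta^2/2}\big].$$
By Step 2 and the self-adjointness of $T_a$, its coefficient of $t^kt'^l$ vanishes when $k\ne l$. It therefore equals $\phi_a(tt')$ for an entire function $\phi_a$ with $\phi_a(0)=1$.

Such a law is a mixture of Gaussian pairs. This is a theorem of Sarmanov and Bratoeva [23], and we include the short argument. The variable $e^{t'Y'-t'^2\theta^2/2}$ has mean $\phi_a(0)=1$. Under the law that it tilts to, $Y/t'$ has moment generating function $z\mapsto e^{z^2\theta^2/(2t'^2)}\phi_a(z)$. Letting $t'\to\infty$ shows that $\phi_a(z)=\int e^{zr}\lambda_a(dr)$ for a probability measure $\lambda_a$. Cauchy–Schwarz gives $\phi_a(z)\le e^{\theta^2|z|}$, so $\lambda_a$ is supported on $[-\theta^2,\theta^2]$.

Comparing the coefficients of $tt'$ and of $t^2t'^2$ gives
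$$\int r\,d\lambda_a=\lim s^T\hat J_as',\qquad\sum_ap_a\int r^2d\lambda_a=\sum_ap_ar_a^2+\tfrac12\lim s'^T\mathcal C(s)s'.$$
By the definition of $G$, it follows that $\sum_ap_a\int(r-r_a)^2d\lambda_a\le C\epsilon^{1/8}$. Hence $\sum_ap_a|\phi_a(tt')-e^{tt'r_a}|\le C\epsilon^{1/16}$. ∎

### D. A Second Moment Bound

Take $N$ independent channels, each labelled by Lemma A.1. In this subsection $\mathbb P_1$ is the law under which $x_j=\xi_js+z_j$, with $s$ as in Subsection C. Write $J_j=J_{j,\alpha_j}$, and define
$$H(s)=\frac1n\sum_{j=1}^N\mathbb E_0\big[DJ_jss^TJ_jD\big],$$
where $\mathbb E_0$ averages over the label under noise only. For $s'=Db'/\sqrt n$ we have $b'^TH(s)b'=\sum_j\mathbb E_0(s^TJ_js')^2$.

**Proposition A.1.** *Fix $B$, $\lambda<1$, $\beta>0$ and the amplitude law. For every small enough $\epsilon$ there are $C_0,n_0$, independent of the channels and of $D$, with the following property. If $n\ge n_0$ and $\mathbb P(\|H(s)\|>\lambda)\le\beta$, then every event $E$ and every unit vector $\hat u$ determined by the messages satisfy*
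$$\mathbb P_1(E)\le3\beta+C_0\mathbb P_0(E),\qquad\mathbb E_1\langle\hat u,s\rangle^2\le2\theta^2\sqrt\beta. \tag{9}$$

*Proof.* We use a truncated second moment, as in [5]. Choose $q>1$ and $\delta>0$ with $q^2(\lambda+\delta)<1$. Choose $t_0\ge1$ with $B^4\,\mathbb E[\xi^4;|\xi|>t_0]<c_1\delta$. Constants $C$ may depend on these choices, but not on the small number $\eta$ with which we apply Lemma A.2. Let $G_j$ and $\mathcal C_j$ be the objects of that lemma for channel $j$.

*Step 1: extra information.* Call $j$ *exposed* if $|\xi_j|>t_0$. Give the detector all labels, the vector $U=(|\xi_j|1\{|\xi_j|>t_0\})_j$, and the exposed snapshots. Under $\mathbb P_0$, draw $U$ from the same law, independently of the data. We work conditionally on $U$, and write $\sum'$ and $\prod'$ for sums and products over unexposed indices.

Let $\nu_k$ be the moments of $\xi$ conditioned on $|\xi|\le t_0$. This conditional law is symmetric, has $\nu_2\le1$, and still satisfies $\mathbb Ee^{t\xi}\le e^{t^2/2}$. Averaging over it, put
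$$\ell_s=\mathbb E_\xi f_{\xi s}=\sum_{k\text{ even}}\nu_kh_k(s)/k!.$$

The likelihood ratio for a candidate signal $s'$ is $\mathcal L_{s'}=\prod_j\mathcal L_{j,s'}$. For unexposed $j$, the factor is $\mathbb E_0[\ell_{s'}(x_j)|M_j,\alpha_j]$. For exposed $j$, it is $\frac12(f_{\xi_js'}+f_{-\xi_js'})(x_j)$, whose mean given $s$ is $\cosh(\xi_j^2\langle s,s'\rangle)$. The product of the exposed factors thus has mean at most $\exp(\frac12b'^TH_Ub')$, where
$$H_U=\frac1n\Big(\sum_jU_j^4\Big)Dss^TD.$$
By the law of large numbers, $\operatorname{tr}H_U\le\delta$ with probability tending to one.

*Step 2: a bound with error $O(\sqrt\eta\,n)$.* Let $G$ be the set of $s$ that belong to $G_j$ for all but at most $\sqrt\eta N$ indices $j$. Then $\mathbb P(s\notin G)\le\sqrt\eta$. Put
$$\widehat H=\frac1n{\sum}'\xi_j^2DJ_jss^TJ_jD.$$
Given $s$ and $U$, its terms are independent and have Frobenius norm $O(1/n)$. So $\widehat H$ is within $O(n^{-1/2})$ of its mean, in probability.

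Given $s$ and $\xi_j$, the label $\alpha_j$ takes the value $a$ with probability $K_{j,a}(\xi_js,0)$. If $s\in G_j$, (8) shows that this law is within $\eta$ of the noise-only law. Thus, for $s\in G$, the event
$$\mathcal A=\{\widehat H\preceq H(s)+C\sqrt\eta\,I\}$$
has conditional probability $1-o(1)$.

Fix $s,s'\in G$. Put $y_j=\frac12\xi_j^2(s^TJ_js')^2$ and $\bar y=\frac12b'^TH(s)b'$. On $\mathcal A$ we have $\sum'y_j\le\bar y+C\sqrt\eta\,n$. If $s,s'\in G_j$, then with $r_a=s^TJ_{j,a}s'$,
$$\mathbb E_1[e^{-y_j}\mathcal L_{j,s'}\mid s,U]=\mathbb E_{\xi,\xi'}\sum_ae^{-\xi^2r_a^2/2}K_{j,a}(\xi s,\xi's')\le1+\eta.$$
Here we used (8) and $\mathbb E_{\xi'}e^{\xi\xi'r_a}\le e^{\xi^2r_a^2/2}$. For the remaining unexposed indices, at most $2\sqrt\eta N$ in number, the left side is at most $\|\ell_s\|\|\ell_{s'}\|\le C$. Therefore
$$F_0:=\mathbb E_1\Big[1_{\mathcal A}{\prod}'\mathcal L_{j,s'}\,\Big|\,s,U\Big]\le\exp(\bar y+C\sqrt\eta\,n). \tag{10}$$

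*Step 3: a bound that is accurate for typical $s'$.* Let $T_j=\sum_aT_{j,a}$. It is a contraction with $T_j1=1$. Put $\bar T=\frac1N\sum'T_j$ and $g=\bar T(\ell_s-1)$. Then $g$ has mean zero and $\|g\|\le C$. Dropping $1_{\mathcal A}$ gives
$$F_0\le{\prod}'\langle T_j\ell_s,\ell_{s'}\rangle\le\exp(N\langle g,\ell_{s'}\rangle)=\exp(\Psi_2+\Psi_4). \tag{11}$$
Here $\Psi_2$ comes from the degree two term of $\ell_{s'}$, and $\Psi_4$ from the terms of degree at least four.

We have $\Psi_2=\frac12N\nu_2\,s'^TVs'$, where
$$V=\mathbb E[g(x)(xx^T-I)]=\frac{\nu_2}{2N}{\sum}'\big(2\,\mathbb E_0[J_jss^TJ_j]+\mathcal C_j(s)\big)+V'.$$
The matrix $V'$ comes from the part $\psi_s$ of $\ell_s$ of degree at least four. For an independent copy $s''$ of $s$, we have $|\langle\psi_s,\psi_{s''}\rangle|\le C\langle s,s''\rangle^4$. So (6) and (7), with $P=\Pi_2\bar T$, give $\mathbb E_s\|V'\|_F^2\le C/n$.

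Next, $\|V\|_F\le\sqrt2\|g\|\le C$. Also $\operatorname{tr}(DVD)=\langle\ell_s-1,\bar T\varphi\rangle$, where $\varphi=x^TD^2x-\operatorname{tr}D^2$ has $\|\varphi\|^2\le Cn$. Since $|\langle\ell_s-1,\ell_{s''}-1\rangle|\le C\langle s,s''\rangle^2$, (7) with $r=1$ gives $\mathbb E_s(\operatorname{tr}DVD)^2\le C$.

The terms $\mathbb E_0[J_jss^TJ_j]$ contribute at most $\bar y$ to $\Psi_2$, and their part of $V$ is positive semidefinite with bounded trace. Removing them, we obtain
$$\Psi_2\le\bar y+b'^TZb',\qquad\|Z\|_F\le C,\quad\mathbb E_s\|Z\|\le C\eta,\quad\mathbb E_s|\operatorname{tr}Z|\le C, \tag{12}$$
for a symmetric matrix $Z=Z(s,U)$.

For the higher terms, write $\langle g,h_k(s')\rangle=\sqrt{k!}\,\langle g_k,s'^{\otimes k}\rangle$, where the tensor $g_k$ has $\|g_k\|_F\le\|g\|$. For even $p$,
$$\mathbb E_{s'}\langle g_k,s'^{\otimes k}\rangle^p=\langle g_k^{\otimes p},\mathbb E s'^{\otimes kp}\rangle\le\|g\|^p\big(\mathbb E\langle s',s''\rangle^{kp}\big)^{1/2}.$$
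For $k\ge6$, (6) and $|\langle s',s''\rangle|\le B^2$ bound the resulting $L^p$ norm by $CB^k(p/n)^{3/2}$. These bounds are summable against the coefficients $\nu_k/\sqrt{k!}$.

For $k=4$, use $b_i'^2=1$ to split $n^2\langle g_4,s'^{\otimes4}\rangle$ into multilinear parts of degrees $4$, $2$ and $0$ in $b'$. By Cauchy–Schwarz, their $L^2$ norms are $O(1)$, $O(\sqrt n)$ and $O(n)$. Hypercontractivity [24] bounds the $L^p$ norm of a degree $k$ polynomial in random signs by $(p-1)^{k/2}$ times its $L^2$ norm. Altogether,
$$\|\Psi_4\|_{L^p(s')}\le C(1+p^{3/2}/\sqrt n)\qquad\text{for even }p\le n.$$
Let $\Psi^*=\min(|\Psi_4|,C\sqrt\eta\,n)$, with the constant from (10). Treating the cases $p\le\eta^{1/3}n$ and $p>\eta^{1/3}n$ separately gives
$$\|\Psi^*\|_{L^p(s')}\le C+C\eta^{1/6}p\qquad\text{for all even }p. \tag{13}$$

*Step 4: combining the bounds.* Under $\mathbb P_1$, draw $s'$ from the posterior law of $s$ given the detector's information. Its marginal law is that of $s$. Let $\Omega$ be the event that $\mathcal A$ holds and
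$$s,s'\in G,\quad\|H(s)\|\le\lambda,\quad\operatorname{tr}H_U\le\delta,\quad\|Z\|\le\sqrt\eta,\quad|\operatorname{tr}Z|\le\eta^{-1/2}.$$
Then $\mathbb P_1(\Omega^c)\le\beta+C\sqrt\eta+o(1)$, which is at most $2\beta$ for small $\eta$ and large $n$.

For fixed $s'$, let $F=\mathbb E_1[1_\Omega\mathcal L_{s'}\mid s,U]$. It vanishes unless the displayed conditions hold. When they do, (10)–(12) give
$$F\le\exp\big(\tfrac12b'^T(H+H_U)b'\big)\cdot\exp|b'^TZb'|\cdot\exp\Psi^*.$$
Raise this to the power $q$ and average over uniform $b'$. Apply Hölder's inequality with exponents $q$, $2q/(q-1)$ and $2q/(q-1)$. Each factor stays bounded as $n\to\infty$:

- For $0\preceq P\prec I$, Gaussian linearization and $\cosh t\le e^{t^2/2}$ give $\mathbb E\exp(\frac12b'^TPb')\le\det(I-P)^{-1/2}$. Here $P=q^2(H+H_U)$ has bounded trace and norm at most $q^2(\lambda+\delta)<1$.
- The Hanson–Wright inequality [25] gives $\mathbb Ee^{t(b'^TZb'-\operatorname{tr}Z)}\le e^{Ct^2\|Z\|_F^2}$ whenever $|t|\,\|Z\|\le1/C$. This applies once $\eta$ is small.
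- By (13), $\Psi^*$ has a bounded exponential moment of the required order once $\eta$ is small.

Fix such an $\eta$. We conclude that $\mathbb E^\otimes F^q\le C_1^q$ for a constant $C_1$, where $\mathbb E^\otimes$ takes $s$, $s'$ and $U$ independent.

Let $\mathcal L=\mathbb E_{s'}\mathcal L_{s'}$ be the full likelihood ratio. The posterior has density $\mathcal L_{s'}/\mathcal L$ relative to the prior. Hence, for every $\chi\ge0$,
$$\mathbb E_1[\mathcal L\,1_\Omega\,\chi(s,s')]=\mathbb E^\otimes[F\chi(s,s')].$$
Taking $\chi=1$ gives $\mathbb P_1(\mathcal L>C_1/\beta)\le3\beta$. This proves the first part of (9), with $C_0=C_1/\beta$.

Next take $\chi=1\{|\langle s,s'\rangle|>n^{-1/4}\}$. By (6) and Hölder's inequality, the right side is $o(1)$. Since $\mathbb P_1(\mathcal L<\beta)\le\beta$, we get $\mathbb P_1(\chi=1)\le3\beta+o(1)$. Thus $\mathbb E_1\langle s,s'\rangle^2\le4\beta\theta^4$ for large $n$. Finally,
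$$\mathbb E_1\langle\hat u,s\rangle^2\le\mathbb E_1\big\|\mathbb E_1[ss^T\mid\text{observations}]\big\|_F\le\big(\mathbb E_1\langle s,s'\rangle^2\big)^{1/2}.\qquad∎$$

### E. Proof of Theorem II.1(b)

Write $u=Ob/\sqrt n$ with $O$ a uniformly random orthogonal matrix. Condition on $O$ and on the seed. The channels are then independent, and in the basis $O$ we are in the setting of Subsection D with $D=\theta I$.

The following convexity step is the one used in [16]. Write each eigenvalue of $J_{j,a}$ as $1-4^{-r}$. Its square is $\kappa_0(r)\le\kappa(r)$. By property 3 of Lemma A.1, the average of $r$ over eigenvalues, labels and snapshots is at most $R+\epsilon$. Since $\kappa$ is concave and increasing,
$$\frac1{nN}\sum_j\mathbb E_0\operatorname{tr}J_j^2\le\kappa(R+\epsilon).$$
Now
$$\|H(s)\|\le\operatorname{tr}H(s)=\frac{\theta^4}{n^2}\,b^T\Big(\sum_j\mathbb E_0J_j^2\Big)b.$$
The right side has mean at most $\theta^4\kappa(R+\epsilon)N/n$ and variance $O(1/n)$.

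Fix $\lambda$ with $\theta^4\kappa(R)/c_1<\lambda<1$. For any $\beta>0$, Proposition A.1 applies once $\epsilon$ is small and $n$ is large. Its constants do not depend on $O$ or the seed, so we may average (9) over both. Letting $n\to\infty$ and then $\beta\to0$ proves the two claims. Random sign amplitudes give $\|S\|=\theta$, so detection at SNR $\theta$ is impossible. ∎

### F. Proof of Theorem II.2(b)

Include $\omega_j$ in the message $M_j$. The channels are then independent without any conditioning. Put $\rho=1-4^{-R}$ and $\tau=\frac1n\operatorname{tr}$. Choose $\delta>0$ and $\lambda$ with $\theta^4(\rho+2\delta)^2/c_1<\lambda<1$. Set $B=\theta(\rho+2\delta)/\delta$ and $\beta=1/4$, and label the channels with a small $\epsilon$. Property 3 and the concavity of $r\mapsto1-4^{-r}$ give $\tau(J_{j,a})\le\rho+\delta$ for all $j$ and $a$.

We choose $D$ by a scaling argument in the spirit of Forster [26]. Let $J_j^+=J_j+\delta I$, and minimize
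$$\Phi(\Sigma)=\frac1N\sum_j\mathbb E_0\,\tau(\Sigma J_j^+)^2\qquad\text{over }\Sigma\succ0\text{ with }\det\Sigma=1.$$
A minimizer exists because $\Phi(\Sigma)\ge\delta^2\tau(\Sigma)^2$. It satisfies $\Phi(\Sigma)\le\Phi(I)\le(\rho+2\delta)^2$. Also $\tau(\Sigma)\ge1$, by the inequality of arithmetic and geometric means. The Lagrange condition is
$$\frac1N\sum_j\mathbb E_0\big[\tau(\Sigma J_j^+)\,J_j^+\big]=\Phi(\Sigma)\,\Sigma^{-1}, \tag{14}$$
where the multiplier is identified by multiplying by $\Sigma$ and applying $\tau$. The left side is at least $\delta^2I$, so $\|\Sigma\|\le(\rho+2\delta)^2/\delta^2$.

Set $D^2=\theta^2\Sigma/\tau(\Sigma)$. Then $\|D\|\le B$ and $\operatorname{tr}D^2=n\theta^2$. With $\tilde J_j=DJ_jD$, (14) gives
$$\frac1N\sum_j\mathbb E_0[\tau(\tilde J_j)\tilde J_j]\preceq\theta^4(\rho+2\delta)^2I.$$
For a unit vector $w$, Cauchy–Schwarz gives
$$w^TH(s)w=\frac1{n^2}\sum_j\mathbb E_0(w^T\tilde J_jb)^2\le\frac1n\sum_j\mathbb E_0\Big[\frac{b^T\tilde J_jb}{n}\;w^T\tilde J_jw\Big].$$
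There are at most $LN$ matrices $\tilde J_{j,a}$. By the Hanson–Wright inequality and a union bound, $b^T\tilde J_{j,a}b/n\le\tau(\tilde J_{j,a})+o(1)$ for all of them, with probability tending to one. Hence $\|H(s)\|\le\lambda$ with probability tending to one.

Take random sign amplitudes, so that $S=s\xi^T/\sqrt N$ has rank one and norm $\theta$. By (9), any detector whose false alarm probability vanishes has average detection probability at most $3/4+o(1)$ over these signals. It therefore does not detect at SNR $\theta$. ∎
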